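# A Short Proof of the Viscosity Convergence Theorem for Triple Hierarchical Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Ansari, and Wen proved that a two-parameter hybrid steepest descent viscosity net in a Hilbert space has a strong iterated limit, and that this limit solves a triple hierarchical variational inequality. Their theorem assumes Lipschitz and strong monotonicity conditions and a lower limit condition on a family of nonempty fixed point sets. We give a short, self-contained proof under the same hypotheses. One inequality, tested at three kinds of points, yields a single convergence statement, from which the inner limit, the outer limit, and an explicit diagonal sequence follow at once.

## 1. Introduction and Formulations

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. For a nonempty closed convex set $K\subset C$ and a mapping $U:C\to H$, consider the variational inequality

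$$x\in K,\qquad \langle x-Ux,\ y-x\rangle\ge 0\quad \forall y\in K. \tag{1.1}$$

By the usual characterization of the metric projection $P_K$, it says exactly that $x=P_KUx$.

The problem is called hierarchical when $K$ is itself a solution set. Given nonexpansive mappings $T,V:C\to C$, Moudafi and Maingé [1] and Xu [2] studied the set

$$S=\{x\in \operatorname{Fix}(T):\ \langle x-Vx,\ y-x\rangle\ge 0\ \ \forall y\in \operatorname{Fix}(T)\}. \tag{1.2}$$

Ceng, Ansari, and Wen [3] considered a third level under the following hypotheses.

**(H)** The mappings $T,V:C\to C$ are nonexpansive and $\operatorname{Fix}(T)\neq\emptyset$. The mapping $F:C\to H$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone, with $\kappa,\eta>0$, and $f:C\to H$ is $L$-Lipschitzian, with $L\ge0$. The parameters satisfy

$$0<\mu<\frac{2\eta}{\kappa^2},\qquad 0\le\gamma L<\tau:=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}.$$

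Put $G=\mu F-\gamma f$ and $\delta=\tau-\gamma L\in(0,1]$. The triple hierarchical variational inequality problem (THVIP) asks for

$$x^*\in S\quad\text{with}\quad \langle Gx^*,\ y-x^*\rangle\ge0\quad\forall y\in S. \tag{1.3}$$

The approximation scheme of [3] combines the viscosity method of Moudafi [4] with the hybrid steepest descent method of Yamada [5]. For $s,t\in(0,1)$, it defines $x_{s,t}\in C$ by

$$x_{s,t}=P_C\big[s\gamma f(x_{s,t})+(I-s\mu F)W_tx_{s,t}\big],\qquad W_t=tV+(1-t)T. \tag{1.4}$$

The main result, [3, Theorem 3.3], extends [2, Theorem 3.2]. It assumes (H), that every $\operatorname{Fix}(W_t)$ is nonempty, and that

$$\emptyset\ne S\subset\{z:\ \text{there are } z_t\in\operatorname{Fix}(W_t)\text{ with } z_t\to z\text{ as }t\to0\}. \tag{A}$$

It concludes that $\lim_{t\to0}\lim_{s\to0}x_{s,t}$ exists in norm and solves (1.3), and that the limit is also reached along suitable diagonal sequences. The proof runs a compactness and uniqueness argument for the inner limit, runs a second one for the outer limit, and ends with a diagonalization.

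The closest related work concerns curves $t=t(s)$. Cianciaruso, Colao, Muglia, and Xu [6] showed that the net of [1, 2] need not converge as $(s,t)\to(0,0)$ jointly. Zeng, Wen, and Yao [7] studied (1.4) for a contraction $f$ and obtained strong convergence results along curves, including curves with $t(s)/s\to\infty$. Proposition 3.1 below is a statement of this kind, and we claim no priority for that regime.

Our contribution is the proof, which rests on two observations. First, the Minty form of (1.4) is a single inequality from which all three levels of the hierarchy can be read off. Second, convergence in the regime $s/t\to0$ already contains the inner limit, as the special case in which the two nonexpansive mappings coincide. Only one convergence argument is therefore needed.

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. We take for granted only the characterization and nonexpansiveness of metric projections, Banach's contraction principle, and the fact that a bounded sequence in $C$ has a subsequence converging weakly to a point of $C$.

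Both lemmas below are standard, and we include their proofs. The first is a form of Minty's lemma [8].

**Lemma 2.1.** *Let $K\subset C$ be nonempty, closed, and convex, and let $U:C\to H$ be $\rho$-Lipschitzian with $\rho\le1$. For $x\in K$, the following are equivalent:*

(a) *$x$ solves* (1.1);

(b) *$\langle y-Uy,\ y-x\rangle\ge(1-\rho)\|y-x\|^2$ for all $y\in K$;*

(c) *$\langle y-Uy,\ y-x\rangle\ge0$ for all $y\in K$.*

*In particular, the solution set of* (1.1) *is closed and convex.*

*Proof.* Adding the inequality

$$\langle (y-Uy)-(x-Ux),\ y-x\rangle\ge(1-\rho)\|y-x\|^2$$

to (1.1) gives (b), and (b) implies (c). To get (a) from (c), replace $y$ by $x+\lambda(y-x)$ with $\lambda\in(0,1)$, divide by $\lambda$, and let $\lambda\to0$. Finally, each inequality in (c) is a closed convex condition on $x$. □

Assume (H) from now on. Taking $(K,U)=(C,T)$ and then $(K,U)=(\operatorname{Fix}(T),V)$, we see that $\operatorname{Fix}(T)$ and $S$ are closed and convex, and that

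$$\operatorname{Fix}(T)=\{w\in C:\ \langle y-Ty,\ y-w\rangle\ge0\ \ \forall y\in C\}, \tag{2.1}$$

$$S=\{w\in\operatorname{Fix}(T):\ \langle y-Vy,\ y-w\rangle\ge0\ \ \forall y\in \operatorname{Fix}(T)\}. \tag{2.2}$$

The second lemma is essentially Yamada's estimate [5]. The convex splitting in its proof also appears in [9, Section 2].

**Lemma 2.2.** *If $W:C\to C$ is nonexpansive and $s\in(0,1]$, then $s\gamma f+(I-s\mu F)W$ is $(1-s\delta)$-Lipschitzian.*

*Proof.* Expanding the square gives, for $x,y\in C$,

$$\|(I-\mu F)x-(I-\mu F)y\|^2\le(1-2\mu\eta+\mu^2\kappa^2)\|x-y\|^2=(1-\tau)^2\|x-y\|^2.$$

Hence $I-s\mu F=(1-s)I+s(I-\mu F)$ is $(1-s\tau)$-Lipschitzian. The term $s\gamma f$ adds at most $s\gamma L$ to this constant. □

By the contraction principle, the choice $W=W_t$ shows that (1.4) has a unique solution $x_{s,t}$. The choice $W=I$, $s=1$ shows that $I-G$ is a contraction. Thus, if $S\neq\emptyset$, the THVIP (1.3) has a unique solution $x^*$, namely the fixed point of $P_S(I-G)$ in $S$.

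## 3. Approximation Method and Convergence Results

Apply Lemma 2.1(b) to (1.4), with $K=C$, $U=s\gamma f+(I-s\mu F)W_t$, and $\rho=1-s\delta$. For every $y\in C$, we obtain

$$s\delta\|y-x_{s,t}\|^2\le\big\langle (1-t)(y-Ty)+t(y-Vy)+s\big(\mu FW_ty-\gamma f(y)\big),\ y-x_{s,t}\big\rangle. \tag{3.1}$$

We shall test this inequality on $\operatorname{Fix}(W_t)$, on $C$, and on $\operatorname{Fix}(T)$.

**Proposition 3.1.** *Assume* (H) *and $S\ne\emptyset$, and let $x^*$ be the solution of* (1.3). *Let $s_n,t_n\in(0,1)$ satisfy $t_n\to0$ and $s_n/t_n\to0$. If there are $z_n\in\operatorname{Fix}(W_{t_n})$ with $z_n\to x^*$, then $x_{s_n,t_n}\to x^*$.*

*Proof.* Write $x_n=x_{s_n,t_n}$, and use (3.1) with $(s,t)=(s_n,t_n)$. For $y=z_n$, the first two terms in the inner product sum to $z_n-W_{t_n}z_n=0$, and the third is $s_nGz_n$. Therefore

$$\delta\|z_n-x_n\|^2\le\langle Gz_n,\ z_n-x_n\rangle. \tag{3.2}$$

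So $\delta\|z_n-x_n\|\le\|Gz_n\|$, and $\{x_n\}$ is bounded. It suffices to show that every subsequence has a further subsequence converging to $x^*$. We may therefore assume that $x_n\rightharpoonup w\in C$.

Fix $y\in C$. The vectors $\mu FW_{t_n}y-\gamma f(y)$ are bounded, and $s_n,t_n\to0$. Dropping the nonnegative left side of (3.1) and passing to the limit gives

$$\langle y-Ty,\ y-w\rangle\ge0.$$

By (2.1), $w\in\operatorname{Fix}(T)$.

Now fix $y\in\operatorname{Fix}(T)$, so that the term $y-Ty$ vanishes. Dividing (3.1) by $t_n$ before passing to the limit, and using $s_n/t_n\to0$, gives

$$\langle y-Vy,\ y-w\rangle\ge0.$$

By (2.2), $w\in S$.

Since $Gz_n\to Gx^*$ and $z_n-x_n\rightharpoonup x^*-w$, the right side of (3.2) tends to $\langle Gx^*,\ x^*-w\rangle$. This number is nonpositive by (1.3). Hence $\|z_n-x_n\|\to0$, and $x_n\to x^*$. □

We can now prove [3, Theorem 3.3] in full.

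**Theorem 3.2.** *Assume* (H), *that $\operatorname{Fix}(W_t)\neq\emptyset$ for every $t\in(0,1)$, and that* (A) *holds. Let $x_{s,t}$ be the solution of* (1.4). *Then:*

(a) *for each $t\in(0,1)$, the strong limit $x_t=\lim_{s\to0}x_{s,t}$ exists and lies in $\operatorname{Fix}(W_t)$;*

(b) *as $t\to0$, $x_t$ converges strongly to the unique solution $x^*$ of the THVIP* (1.3);

(c) *for every null sequence $\{s_n\}$ in $(0,1)$, there is a null sequence $\{t_n\}$ in $(0,1)$ with $x_{s_n,t_n}\to x^*$. One may take $t_n=\sqrt{s_n}$.*

*Proof.* (a) Fix $t$, and replace both $T$ and $V$ by $W_t$. The new pair satisfies (H). All its convex combinations equal $W_t$, so its net (1.4) is $x_{s,t}$, whatever the value of the second parameter. Its set (1.2) is $\operatorname{Fix}(W_t)\neq\emptyset$. Let $x_t\in\operatorname{Fix}(W_t)$ be the solution of its THVIP. Given a null sequence $\{s_n\}$ in $(0,1)$, apply Proposition 3.1 to the new pair, with parameters $(s_n,\sqrt{s_n})$ and $z_n=x_t$. This gives $x_{s_n,t}\to x_t$.

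(b) Let $\{t_n\}$ be a null sequence in $(0,1)$. By (a), choose $s_n\in(0,t_n^2)$ with $\|x_{s_n,t_n}-x_{t_n}\|<t_n$. Since $x^*\in S$, condition (A) supplies the points $z_n$ required in Proposition 3.1. Hence $x_{s_n,t_n}\to x^*$, and so $x_{t_n}\to x^*$.

(c) Apply Proposition 3.1 with $t_n=\sqrt{s_n}$, taking $z_n$ from (A) again. □

*Remark 3.3.* Part (a) does not use (A), and parts (b) and (c) use it only at the point $x^*$. Thus, if (H) holds and $S$ and all the sets $\operatorname{Fix}(W_t)$ are nonempty, then, as $t\to0$,

$$x_t\to x^*\iff \operatorname{dist}\big(x^*,\operatorname{Fix}(W_t)\big)\to0.$$

The forward implication holds because $x_t\in\operatorname{Fix}(W_t)$. The reverse implication is the proof of (b).

*Remark 3.4.* The argument compares with earlier work as follows.

(a) In [3], the inner limit comes from Proposition 3.1 of that paper. The outer limit needs a second argument, which also invokes [2, Proposition 3.1]. Here one proposition gives both limits, and no convergence theorem is quoted.

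(b) In (3.1), the operators act only on the test point $y$. We therefore need no bounds on $f(x_{s,t})$ or $FW_tx_{s,t}$, no estimate of $x_{s,t}-Tx_{s,t}$, and no separate demiclosedness principle.

(c) The target $x^*$ is known in advance, so cluster points never have to be compared with one another. The explicit choice $t_n=\sqrt{s_n}$ replaces the diagonalization.

(d) The individual tools are classical. Passing to weak limits in Minty's inequality for a regularized problem goes back to Browder [10]. Testing against points of varying convex sets that converge strongly to the target, as in (3.2), is the method of Mosco [11]. Theorem 3.2(a) is a viscosity form of Browder's approximation theorem [12]. We know of no earlier proof that obtains both limits from one convergence statement, although our comparison with [6, 7] rests on their announced results rather than on the details of their proofs.
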